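# Global AC Optimality of Secure Local Curtailment in Moderately Loaded Radial Grids with Sufficiently Steep Q–V Droop

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The P–V droops of inverters are commonly tuned through a central optimal power flow (OPF), which is nonconvex and hard to convexify when upper voltage limits bind. This paper gives conditions under which central control of active power brings no benefit. The grid is balanced and radial, and its Q–V curves are fixed and nondecreasing. Each inverter curtails only when its own voltage reaches the upper limit. Every steady state of this rule that respects the voltage and current limits is proved to minimize curtailment plus losses globally in the exact AC model, under explicit *a priori* conditions. They bound the loading from above and the Q–V slopes from below, and the leading term of the slope bound is x/r times the local load. If the slope bound is lowered by any fixed factor, the OPF becomes NP-hard. Without the conditions, the optimality gap is at most a weighted sum of line-loss differences, so it vanishes in the lossless model.**

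*Index Terms*— **curtailment, droop control, global optimality, optimal power flow (OPF), radial power grids.**

## I. Introduction

When reactive power cannot hold the voltages of a feeder below their limit, generation must be curtailed. The operator then wants to waste as little power as possible, counting both curtailment and line losses. The decision can be taken I) centrally, from a network model and load data, or II) locally, through P–V and Q–V droop curves.

Sekhavatmanesh, Ferrari-Trecate and Mastellone [1] combine the two. They retune the droop references from forecasts by solving a mixed-integer conic program, built on a modified augmented relaxation of the OPF (MAR-OPF). They note that the result need not be globally optimal. This leaves open how the best P–V references can be found, and how much is lost by using a droop at all.

Convexification gives only partial answers. The conic relaxation (R-OPF) of the DistFlow equations [2] is exact under load over-satisfaction [3], or under a path condition when upper voltage limits do not bind [4]. Dai [5] combines these mechanisms region by region. Augmented formulations [6], [1], whose conditions were recently weakened in [7], impose the upper limit on a lossless estimate of the voltage, and therefore optimize over a smaller set. In general, AC feasibility is NP-hard even on trees [8].

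Local control is usually regarded as suboptimal. For reactive power this is well established: droop equilibria optimize a cost determined by the curves [9], and local rules can fail where coordination succeeds [10], [11]. For curtailment plus losses, Lusis et al. [12] measure the value of coordination by simulation, and trace much of it to losses caused by reactive power.

This paper shows that active power behaves differently. For given Q–V curves, the following results are proved.

- For any x/r ratios and any nondecreasing Q–V curves, a local P–V rule wastes no more than any central dispatch, up to weighted line-loss differences. In the lossless model, no secure dispatch curtails less (Theorem I).
- Under *a priori* bounds on loading and Q–V slopes, every secure steady state of the rule is a global optimum of the nonconvex AC problem (Theorem II). This covers cases in which R-OPF is inexact and MAR-OPF excludes that optimum.
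- The slope bound cannot be lowered by any fixed factor. The rule can then be suboptimal, and the central problem is NP-hard (Theorem III).

For the lossless model with constant reactive powers, Theorem I reflects the classical link between linear programs and complementarity problems with M-matrix structure [13]. Q–V droop with unequal x/r ratios removes that structure, and a two-sided sign argument replaces it. The AC proof builds on the observation of [1] that a droop acts as a constant-impedance load. When two AC states are compared, line losses turn out to act exactly as such loads too, possibly with negative susceptance. To my knowledge, global AC optimality of a communication-free curtailment rule has not been proved before.

Section II formulates the problem and the rule. Section III contains the optimality results, Section IV gives examples, and Section V concludes. Two longer proofs are placed in the appendices.

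## II. OPF formulation

### A. Notations

The grid is a balanced tree with slack bus 0. An index $l\in\mathcal L$ denotes a bus and the line that feeds it from bus $up(l)$. The set $\mathcal C_l$ contains the children of $l$. The sets $\mathcal T_l$ and $\mathcal P_l$ contain the lines of the subtree of $l$ and of the path from 0 to $l$. Both include $l$.

Line $l$ has series impedance $z_l=r_l+jx_l$ with $r_l,x_l>0$, and $\kappa_l=x_l/r_l$. The squared voltage and current magnitudes are $v_l>0$ and $f_l$. The power entering the line is $S_l=P_l+jQ_l$, and the power leaving it is $S_l^\circ=P_l^\circ+jQ_l^\circ=S_l-z_lf_l$. We write $\langle a,b\rangle=\Re(a^*b)$ and $t^+=\max\{t,0\}$.

Bus $l$ has a constant active load $p_l$, an available generation $p_l^{ava}\ge0$, and a curtailment $c_l\in[0,p_l^{ava}]$. The inverter buses form the set $\mathcal L^g$. The other buses of $\mathcal L$ are called *passive* and have $p_l^{ava}=0$.

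The net reactive consumption of bus $l$, including its Q–V droop, is a continuous nondecreasing function $q_l(v_l)$. The number $b_l\ge0$ is a lower bound on its difference quotients over $[v^{min},v^{max}]$.

### B. OPF with Q–V droop

A *state* is a tuple $\omega=(c,S,v,f)$ such that, for all $l\in\mathcal L$,

$$S_l^\circ=p_l-p_l^{ava}+c_l+jq_l(v_l)+\sum_{m\in\mathcal C_l}S_m,\tag{1.a}$$

$$v_l=v_{up(l)}-2\langle z_l,S_l\rangle+|z_l|^2f_l,\tag{1.b}$$

$$f_lv_{up(l)}=|S_l|^2.\tag{1.c}$$

Equation (1.b) is equivalent to $v_{up(l)}=v_l+2\langle z_l,S_l^\circ\rangle+|z_l|^2f_l$. Given (1.b), equation (1.c) is equivalent to $f_lv_l=|S_l^\circ|^2$. R-OPF replaces the equality in (1.c) by $\ge$. The *lossless model* replaces (1.c) by $f=0$.

The slack voltage $v_0\in[v^{min},v^{max}]$ is fixed, with $v^{min}>0$. A state is *secure* if

$$v^{min}\le v_l\le v^{max},\qquad f_l\le f_l^{max}\qquad(l\in\mathcal L).$$

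The OPF minimizes, over secure states, the wasted power

$$F(\omega)=\sum_{l}(c_l+r_lf_l)=\sum_{l\in\mathcal C_0}P_l+\sum_l(p_l^{ava}-p_l).\tag{2}$$

This is the objective of [1] with equal weights on curtailment and losses and no voltage-deviation term. Minimizing it maximizes the export at the substation.

### C. Locally adaptive P–V droop

A P–V droop with slope $\alpha_l>0$ and reference $v_l^{0p}$ curtails $\min\{p_l^{ava},\alpha_l(v_l-v_l^{0p})^+\}$. Let each inverter adapt its own reference as $v_l^{0p}=v^{max}-c_l/\alpha_l$. In steady state,

$$c_l=\operatorname{proj}_{[0,p_l^{ava}]}\big(c_l+\alpha_l(v_l-v^{max})\big).\tag{3}$$

This is the standard projected integral rule. Equation (3) says that $c_l>0$ implies $v_l\ge v^{max}$, and that $c_l<p_l^{ava}$ implies $v_l\le v^{max}$. A state satisfying (3) at all inverters is called a *local equilibrium*. The rule uses no network data, forecasts or communication.

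### D. Feasibility analysis

Rule (3) does not sense currents or remote voltages, so its equilibria are not always secure. The next statement gives sufficient conditions.

**Proposition I:**

1) Let $\varrho=\sqrt{v_0}-\sqrt{v^{min}}$. Let $\bar s_l$ bound $|p_l-p_l^{ava}+c+jq_l(v)|$ for $c\in[0,p_l^{ava}]$ and $|\sqrt v-\sqrt{v_0}|\le\varrho$, and put $I_l=\sum_{m\in\mathcal T_l}\bar s_m/\sqrt{v^{min}}$. If $I_l^2\le f_l^{max}$ and $\sum_{m\in\mathcal P_l}|z_m|I_m\le\varrho$ for all $l$, then some local equilibrium meets the current limits and the lower voltage limits.

2) Suppose that $p_l+\kappa_lq_l(v^{max})\ge0$ for all $l$. A local equilibrium meets all upper voltage limits if $(\kappa_l-\kappa_m)Q_m\ge0$ for all $l\in\mathcal L$ and $m\in\mathcal C_l$. The last condition is automatic for uniform x/r.

**Proof:** 1) Consider the compact convex set of admissible curtailments and phasors with $|V_l-\sqrt{v_0}|\le\varrho$. At such a point, compute the bus currents and sum them into line currents, which are bounded by $I_l$. Ohm's law then gives new phasors in the same set. Update $c$ by the right-hand side of (3). This map is continuous, and Brouwer's theorem gives the required equilibrium.

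2) Suppose that the largest voltage exceeds $v^{max}$, and let $l$ be a maximizing bus closest to the slack. By (3), $c_l=p_l^{ava}$. For each child $m$, (1.b) gives $P_m+\kappa_mQ_m\ge0$, hence $P_m+\kappa_lQ_m\ge0$. By (1.a), $\langle z_l,S_l^\circ\rangle\ge0$. Thus $v_{up(l)}\ge v_l$, a contradiction. ∎

## III. Optimality of the solution

We compare a state $\omega$ with a competitor $\omega'$, and write $\Delta v=v'-v$, and likewise for the other variables. The comparison requires only that

$$c_l>0\ \Longrightarrow\ v_l'\le v_l\qquad(l\in\mathcal L^g).\tag{4}$$

This holds whenever $\omega$ is a local equilibrium and $\omega'$ is secure. It implies that $\Delta c_l\ge0$ wherever $\Delta v_l>0$.

### A. Arbitrary Q–V curves

**Lemma I:** Let $R_l,X_l>0$, and in this lemma put $\kappa_l=X_l/R_l$. Let real numbers $y_l,A_l,B_l,\lambda_l$, with $y_0=0$, satisfy

$$y_{up(l)}-y_l=R_l\Big(A_l+\kappa_lB_l-\tfrac12(1+\kappa_l^2)\lambda_l\Big),\tag{5.a}$$

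$$y_l>0\ \Longrightarrow\ A_l\ge\lambda_l+\sum_{m\in\mathcal C_l}A_m,\tag{5.b}$$

$$y_l\le0\ \Longrightarrow\ B_l\le\kappa_l\lambda_l+\sum_{m\in\mathcal C_l}B_m.\tag{5.c}$$

Define, starting from the leaves,

$$\epsilon_l=\max\{-\lambda_l,\kappa_l^2\lambda_l\}+\sum_{m\in\mathcal C_l}\max\{1,\kappa_l/\kappa_m\}\,\epsilon_m\ \ge0 .$$

Then $y_{up(l)}\ge0$ implies $A_l\ge-\epsilon_l$, and $y_{up(l)}\le0$ implies $\kappa_lB_l\le\epsilon_l$. In particular, both bounds hold for $l\in\mathcal C_0$.

**Proof:** Assume the claim for the children of $l$, and let $\epsilon'$ be the sum in the definition of $\epsilon_l$. Since an average is at most a maximum, $\frac12(\kappa_l^2-1)\lambda_l+\epsilon'\le\epsilon_l$.

a) If $y_l>0$, then (5.b) gives $A_l\ge\lambda_l-\epsilon'\ge-\epsilon_l$. If also $y_{up(l)}\le0$, then (5.a) gives

$$\kappa_lB_l\le\tfrac12(1+\kappa_l^2)\lambda_l-A_l\le\tfrac12(\kappa_l^2-1)\lambda_l+\epsilon'\le\epsilon_l .$$

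b) If $y_l\le0$, then (5.c) gives $\kappa_lB_l\le\kappa_l^2\lambda_l+\epsilon'\le\epsilon_l$. If also $y_{up(l)}\ge0$, then (5.a) gives

$$A_l\ge\tfrac12(1+\kappa_l^2)\lambda_l-\kappa_lB_l\ge-\tfrac12(\kappa_l^2-1)\lambda_l-\epsilon'\ge-\epsilon_l .\qquad∎$$

Put $\Gamma_l=1$ for $l\in\mathcal C_0$, and $\Gamma_l=\Gamma_{up(l)}\max\{1,\kappa_{up(l)}/\kappa_l\}$ otherwise. All these weights equal one if x/r never decreases away from the slack.

**Theorem I:** Let $\omega$ and $\omega'$ have admissible curtailments and satisfy (1.a), (1.b) and (4). In (1.a), $\omega'$ may use any reactive consumption not exceeding $q_l(v_l')$. Then

$$F(\omega)-F(\omega')\le\sum_l\Gamma_lr_l\max\{f_l-f_l',\ \kappa_l^2(f_l'-f_l)\}.\tag{6}$$

In particular, in the lossless model, no secure state curtails less than a local equilibrium.

**Proof:** Apply Lemma I with $(y,A,B)=(\Delta v,\Delta P,\Delta Q)$, $R_l=2r_l$, $X_l=2x_l$ and $\lambda_l=r_l\Delta f_l$. Equation (1.b) gives (5.a). Condition (4) gives (5.b), and monotonicity of $q_l$ gives (5.c). By (2), $F(\omega)-F(\omega')\le\sum_{l\in\mathcal C_0}\epsilon_l$, which is the right-hand side of (6). ∎

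If each $q_l$ is constant at the largest absorption the bus allows, the competitor may dispatch both active and reactive power.

### B. Global optimality in the AC model

The loss terms in (6) have a physical cause. A central controller can increase line currents on purpose, so that the lines absorb reactive power and the feeder can export more. This lowers some voltages, and the Q–V droops then absorb less. The conditions below make the second effect dominate.

Define

$$\tau_l=\sqrt{f_l^{max}/v^{min}},\qquad \Lambda_l=\sum_{m\in\mathcal T_l}|z_m|\tau_m^2,\qquad \theta_l=|z_l|(\tau_l+\Lambda_l),\qquad \delta_l=\sum_{m\in\mathcal P_l}\theta_m,$$

$$\varphi=\min\{\tfrac\pi4,\min_l\arg z_l\},\qquad M=1+\sin\tfrac\varphi2,\qquad \hat\kappa=\max\Big\{1,\max_l\frac{x_l+|z_l|^2\tau_l}{r_l-|z_l|^2\tau_l}\Big\}.$$

Up to a loss term, $\delta_l$ bounds the relative voltage drop at rated current. The *slope threshold* of bus $l$ is

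$$d_l=\frac{\kappa_lp_l^+}{v^{min}}+\sum_{m\in\mathcal C_l}|\kappa_l-\kappa_m|\tau_m+\hat\kappa\sum_{m\in\mathcal C_l\cup\{l\}}\frac{|z_m|^2\tau_m^2}{r_m}.\tag{7}$$

Its three terms account for the local load, changes of conductor, and losses on adjacent lines.

A *zone* $K$ is a connected component of the passive buses. Its lines are those with an end in $K$. Its neighbours are inverter buses or the slack. Let $Z_K$ and $\delta_K$ be the largest sums of $|z_l|$ and of $\theta_l$ along a path made of its lines, and put

$$d_K=\sum_{k\in K}(d_k-b_k)^+,\qquad \chi_K=\exp\big((4\hat\kappa+14)\delta_K\big).$$

The conditions are

$$|z_l|^2\tau_l<r_l,\qquad 2M\delta_l+|z_l|\tau_l<\sin\tfrac\varphi2\qquad(l\in\mathcal L),\tag{8.a}$$

$$\hat\kappa\,\chi_KZ_Kd_K\le\tfrac19\qquad\text{for every zone }K,\tag{8.b}$$

$$b_l\ge d_l+2\sum_{K\text{ adjacent to }l}\chi_Kd_K\qquad(l\in\mathcal L^g).\tag{8.c}$$

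They involve no OPF solution, no available generation, no flow directions and no upper bound on any slope.

The next lemma shows that the difference of two AC states obeys the equations of a lossless network. It is proved in Appendix I.

**Lemma II:** Assume (8.a), and let $\omega,\omega'$ be secure states. There are positive numbers $n_l,\pi_l,W_l,R_l,X_l$ and real numbers $A_l,B_l$, $g_l\ge0$ and $h_l\ge b_l-d_l$ with the following properties.

1) With $y_l=\Delta v_l/n_l$,

$$y_{up(l)}-y_l=R_lA_l+X_lB_l,\tag{9.a}$$

$$A_l=\sum_{m\in\mathcal C_l}A_m+g_ly_l+\pi_l\Delta c_l,\tag{9.b}$$

$$B_l=\sum_{m\in\mathcal C_l}B_m+W_lh_ly_l.\tag{9.c}$$

2) For $l\in\mathcal C_0$, $A_l=\cos\frac\varphi2\,\Delta P_l+\sin\frac\varphi2\,\Delta Q_l$ and $B_l=\Delta Q_l$.

3) If $e,e'$ are lines of a zone $K$, and $k,k'$ are ends of lines of $K$, then

$$W_k\le\chi_KW_{k'},\qquad W_kX_e\le\tfrac94\chi_K|z_e|,\qquad W_kR_e\frac{X_{e'}}{R_{e'}}\le\tfrac94\hat\kappa\chi_K|z_e|.$$

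**Theorem II:** Assume (8). If two secure states satisfy (4), then $F(\omega)\le F(\omega')$. In particular, every secure local equilibrium is a global optimum of the AC OPF.

**Proof:** Take the quantities of Lemma II. At a passive bus, $h_l$ may be negative. We transfer these negative terms to the neighbouring inverters and then apply Lemma I.

*Step 1: auxiliary currents.* We construct bus values $\rho_l,\nu_l$ and line values $\eta_l$ such that $\rho_0=0$, $\nu_0=1$, and

$$\rho_l=\rho_{up(l)}+\eta_lR_l,\qquad \nu_l=\nu_{up(l)}+\eta_lX_l.\tag{10}$$

Set $\rho=0$ at inverter buses and $\eta=0$ on lines outside all zones. Treat the zones from the slack outwards. For a zone $K$, let $t$ be its upstream neighbour, where $\nu_t>0$ is already defined.

View the lines of $K$ as resistors $R_l$, ground all neighbours of $K$, and inject at each $k\in K$ the current

$$J_k=\tfrac43\nu_tW_k(d_k-b_k)^+ .$$

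Let $\rho\ge0$ be the resulting potential, and let $\eta_l$ be the current from $l$ to $up(l)$. Define $\nu$ by (10). Kirchhoff's law gives $\eta_k-\sum_{m\in\mathcal C_k}\eta_m=J_k$ for $k\in K$. No line carries more than the total injection $J_K=\sum_{k\in K}J_k$.

Sum (10) along paths from $t$ and use item 3 of Lemma II and (8.b). For every line $e'$ of $K$ and every end $k$ of a line of $K$, this gives

$$|\nu_k-\nu_t|\le3\chi_KZ_Kd_K\nu_t\le\frac{\nu_t}3,\qquad \rho_k\frac{X_{e'}}{R_{e'}}\le3\hat\kappa\chi_KZ_Kd_K\nu_t\le\frac{\nu_t}3.\tag{11}$$

In particular, all $\nu_k$ are positive.

*Step 2: line equations.* For line $l$ with $i=up(l)$, put

$$\tilde B_l=\nu_iB_l+\rho_iA_l+\eta_ly_i=\nu_lB_l+\rho_lA_l+\eta_ly_l .$$

The two expressions agree by (9.a) and (10). The same equations give

$$\frac{y_i}{\nu_i}-\frac{y_l}{\nu_l}=\frac{\nu_iR_l-\rho_iX_l}{\nu_i\nu_l}A_l+\frac{X_l}{\nu_i\nu_l}\tilde B_l .$$

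Both coefficients are positive. On the lines of a zone this follows from (11), and on other lines $\rho_i=0$.

*Step 3: bus equations.* At every bus $\rho_l\Delta c_l=0$. Hence (9.b) and (9.c) give

$$\tilde B_l-\sum_{m\in\mathcal C_l}\tilde B_m=\Big(\nu_lW_lh_l+\rho_lg_l+\eta_l-\sum_{m\in\mathcal C_l}\eta_m\Big)y_l .$$

We check that the bracket is nonnegative. At a passive bus it is at least $J_l-\nu_lW_l(d_l-b_l)^+$, which is nonnegative because $\nu_l\le\frac43\nu_t$.

An inverter bus $l$ is joined to each adjacent zone by exactly one line. For such a zone, $\nu_t\le\frac32\nu_l$, so $J_K\le2\nu_lW_l\chi_Kd_K$. The bracket is therefore at least $\nu_lW_l\big(b_l-d_l-2\sum_K\chi_Kd_K\big)$, which is nonnegative by (8.c).

*Step 4: conclusion.* Lemma I applies to $(y/\nu,A,\tilde B)$ with $\lambda=0$. Step 2 gives (5.a), relations (9.b) and (4) give (5.b), and Step 3 gives (5.c). For $l\in\mathcal C_0$ we obtain $A_l\ge0$ and $B_l=\tilde B_l\le0$. By item 2 of Lemma II, $\Delta P_l\ge0$. The claim follows from (2). ∎

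Theorem II has two consequences for droop design under (8).

- The same rule (3) is optimal in every period in which its equilibrium is secure. Over such periods, no secure schedule of P–V parameters with the same Q–V curves wastes less energy, even with perfect forecasts.
- A secure steady state of ordinary P–V droops with fixed references wastes no more than any secure dispatch that keeps $v_l'\le v_l^{0p}$ at the inverters, because (4) holds. The cost of a finite slope is thus at most the cost of giving up the headroom $v^{max}-v_l^{0p}$.

### C. Sharpness of the slope condition

If every bus has an inverter, there are no zones, and (8) reduces to (8.a) and $b_l\ge d_l$. The constant in this inequality is best possible.

**Theorem III:** Fix $\beta\in(0,1)$. Consider grids with rational data in which $x_l=r_l$, every bus has an inverter with affine $q_l$, (8.a) holds, and $b_l\ge\beta d_l$ for all $l$. On this class it is NP-hard to decide whether some secure state has $F$ at most a given rational number. The class also contains feasible instances in which no optimum is a local equilibrium.

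The proof, in Appendix II, is a reduction from PARTITION and gives hardness in the weak sense.

## IV. Examples

### A. Validity of the assumptions

Take a chain of $N\ge19$ equal lines with $x=r$ and an inverter at every bus. Let $s$ be a per-bus rating with $p_l\le s$. Put $v^{min}=0.81$ and $\sqrt{f_l^{max}}=(N-l+1)s/0.9$. Let the total drop at rated current be $\sum_l|z|\sqrt{f_l^{max}}=0.09$ p.u.

Then $\sum_l|z|\tau_l=0.1$, $|z|\tau_l\le0.2/(N+1)\le0.01$ and $\Lambda_l\le0.1\tau_l$. Thus $\delta_l\le0.11$, and (8.a) holds because $0.315<\sin(\pi/8)$. Moreover, $\hat\kappa<1.03$ and $|z|\tau_l^2\le0.2s/0.81$, so $d_l<2s$.

A Q–V slope of $2s$ across the voltage band therefore suffices for every such $N$. For comparison, the absorbing segment of the default Category B curve of [14] has a slope of about 3.5 times the inverter rating, in squared voltage. The curves of [1] have no dead-band. If $q_l$ has a flat part in the voltage band, then $b_l=0$. At an inverter bus this violates (8.c), but Theorem I still applies.

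### B. Comparison with R-OPF and MAR-OPF

Take a single line with $x>r$ that feeds an inverter and satisfies (8). Consider a secure local equilibrium with $0<c<p^{ava}$ and $0<f<f^{max}$. It has $v_1=v^{max}$ and is globally optimal by Theorem II.

Keep $v_1$ fixed, raise $f$ by a small $t>0$, and lower $c$ by $|z|^2t/(2r)$. Equations (1.a) and (1.b) are preserved. The derivative of $fv_1-|S^\circ|^2$ at $t=0$ is $v_1+|z|^2P^\circ/r$, which is positive by (8.a). The new point is therefore feasible for R-OPF. Its objective is lower by $(x^2-r^2)t/(2r)$, so R-OPF is inexact.

The lossless voltage $\hat v$ for the same active injection satisfies

$$\hat v+2xq(\hat v)=v_1+2xq(v_1)+|z|^2f .$$

Hence $\hat v>v^{max}$, and the augmented constraint $\hat v\le v^{max}$ excludes this optimum.

## V. Conclusion

On radial grids satisfying (8), a secure state is globally optimal for curtailment plus losses as soon as every curtailing inverter sits at its voltage limit. The P–V references can therefore be adapted locally. If the slope condition is weakened by any fixed factor, even the central problem becomes NP-hard.

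The results concern steady states of balanced grids with given Q–V curves. They do not establish convergence of the adaptation, and they do not address fairness or the choice of the Q–V curves. Coordination can also be needed when the local equilibrium violates a limit that the inverters cannot sense.

## VI. Appendix I: Proof of Lemma II

A bar denotes the average of the two states. Fix a line $l$, put $i=up(l)$, and drop the index $l$ from line quantities. The averages satisfy (1.a) in its real part and (1.b). By convexity of the cone, $|\bar S|^2\le\bar f\bar v_i$ and $|\bar S^\circ|^2\le\bar f\bar v_l$. Hence

$$|\bar S|/\bar v_i,\ \ |\bar S^\circ|/\bar v_l\le\tau,\qquad \bar f/\bar v_i,\ \ \bar f/\bar v_l\le\tau^2 .$$

Condition (8.a) also gives $|z|\tau<(M-1)/(2M+1)<1/8$.

**Difference equations.** Subtracting the two states gives, exactly,

$$\Delta S=\Delta S^\circ+z\Delta f,\qquad \Delta v_i=\Delta v_l+2\langle z,\Delta S^\circ\rangle+|z|^2\Delta f,\tag{12.a}$$

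$$\bar v_l\Delta f+\bar f\Delta v_l=2\langle\bar S^\circ,\Delta S^\circ\rangle,\qquad \bar v_i\Delta f+\bar f\Delta v_i=2\langle\bar S,\Delta S\rangle.\tag{12.b}$$

Given (12.a), the two equations in (12.b) are equivalent. This follows by polarizing the identity $fv_i-|S|^2=fv_l-|S^\circ|^2$, which holds under (1.b). With the averages fixed, the solutions of (12) thus form a three-dimensional space with coordinates $(\Delta v_l,\Delta S^\circ)$. The line identities below hold on this whole space.

Put

$$\zeta=z+|z|^2\bar S^\circ/\bar v_l,\qquad \zeta'=z-|z|^2\bar S/\bar v_i,\qquad D=\bar v_l\Re\zeta,\qquad E=\bar v_i\Re\zeta' .$$

Both $\Re\zeta$ and $\Re\zeta'$ are at least $r-|z|^2\tau>0$. Eliminating $\Delta f$ gives

$$\Delta v_i=(1-|z|^2\bar f/\bar v_l)\Delta v_l+2\langle\zeta,\Delta S^\circ\rangle,\tag{13.a}$$

$$\Delta v_l=(1-|z|^2\bar f/\bar v_i)\Delta v_i-2\langle\zeta',\Delta S\rangle.\tag{13.b}$$

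**The flow $B$.** By (1.b),

$$E-D=2x(r\bar Q^\circ-x\bar P^\circ)=2x(r\bar Q-x\bar P).\tag{14}$$

Using (12.a), then (12.b) and (14),

$$\begin{aligned}D\Delta Q-x\bar P^\circ\Delta v_i&=D\Delta Q^\circ+xr\bar v_l\Delta f-x\bar P^\circ\big(\Delta v_l+2\langle z,\Delta S^\circ\rangle\big)\\&=E\Delta Q^\circ-x\bar P\Delta v_l .\end{aligned}$$

Set $\sigma_0=1$ and $\sigma_l=\sigma_iE/D$, and define

$$B_l=\sigma_i\Big(\Delta Q-\frac{x\bar P^\circ}{D}\Delta v_i\Big)=\sigma_l\Big(\Delta Q^\circ-\frac{x\bar P}{E}\Delta v_l\Big).$$

Write $q_l(v_l')-q_l(v_l)=\tilde b_l\Delta v_l$ with $\tilde b_l\ge b_l$. Use the second expression for $B_l$ and the first for its children. By (1.a),

$$B_l-\sum_{m\in\mathcal C_l}B_m=\sigma_lh_l\Delta v_l,\qquad h_l=\tilde b_l-\frac{x_l\bar P_l}{E_l}+\sum_{m\in\mathcal C_l}\frac{x_m\bar P_m^\circ}{D_m}.\tag{15}$$

Since $E=r\bar v_l+(r^2-x^2)\bar P^\circ+2rx\bar Q^\circ$, we have

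$$\frac{x\bar P}{E}-\frac{\kappa\bar P^\circ}{\bar v_l}=\kappa\,\frac{r^2(\bar f\bar v_l-|\bar S^\circ|^2)+(r\bar Q^\circ-x\bar P^\circ)^2}{E\bar v_l}\le\frac{\kappa|z|^2\bar f}{E}\le\frac{\hat\kappa|z|^2\tau^2}{r}.$$

Reversing the line exchanges $(S,v_i,E)$ with $(-S^\circ,v_l,D)$. The same bound therefore holds for $\kappa\bar P/\bar v_i-x\bar P^\circ/D$. Finally, (1.a) gives

$$\kappa_l\bar P_l^\circ-\sum_{m\in\mathcal C_l}\kappa_m\bar P_m\le\kappa_lp_l+\sum_{m\in\mathcal C_l}(\kappa_l-\kappa_m)\bar P_m .$$

Dividing by $\bar v_l$ and combining these three estimates yields $h_l\ge b_l-d_l$.

**The flow $A$.** The following recursion is related to the path products of [4]. Put $w_0=e^{j\varphi/2}$ and

$$\gamma_l=M\Lambda_l,\qquad \mu_l=\gamma_l|z|^2+\langle w_i,z\rangle,\qquad w_l=w_i+2\gamma_lz+2\mu_l\bar S^\circ/\bar v_l .$$

We claim that $|\mu_l|\le M|z|$ and $|w_l-w_0|\le2M\delta_l$, where $\delta_0=0$. If the second bound holds at $i$, then (8.a) gives

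$$|\mu_l|\le|z|\big(M|z|\Lambda_l+1+2M\delta_i\big)\le|z|(1+2M\delta_l)\le M|z| .$$

Hence $|w_l-w_i|\le2M\theta_l$, which completes the induction.

It follows that $\arg w_l$ is within $\arcsin(2M\delta_l)$ of $\varphi/2$. Also, $\arg\zeta\ge\varphi-\arcsin(|z|\tau)$. Superadditivity of $\arcsin$ on $[0,1]$ and (8.a) give

$$0<\arg w_l<\arg\zeta<\pi/2.\tag{16}$$

By (12), we may define

$$A_l=\gamma_l\Delta v_i+\langle w_i,\Delta S\rangle=(\gamma_l-\mu_l\bar f/\bar v_l)\Delta v_l+\langle w_l,\Delta S^\circ\rangle .$$

Put $\pi_l=\Re w_l>0$, including at the slack. Equation (1.a) gives

$$A_l-\sum_{m\in\mathcal C_l}A_m=\big(M|z|\tau^2-\mu_l\bar f/\bar v_l+\tilde b_l\Im w_l\big)\Delta v_l+\pi_l\Delta c_l,\tag{17}$$

and the bracket is nonnegative.

**Items 1 and 2.** At every bus, put $n_l=\sigma_l\pi_l\bar v_l$ and $W_l=\sigma_ln_l$. Then (17) and (15) are (9.b) and (9.c). Item 2 follows from $\Delta v_0=0$.

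Define the real numbers $R_l,X_l$ by $2\zeta=n_i(R_lw_l+jX_l\sigma_l)$. By (16),

$$R_l=\frac{2\Re\zeta}{n_i\pi_l}>0,\qquad 0<X_l\le\frac{2\Im\zeta}{n_i\sigma_l}.\tag{18}$$

In terms of $A_l$ and $B_l$, equations (13) become

$$\Delta v_i=a\Delta v_l+n_i(R_lA_l+X_lB_l),\qquad \Delta v_l=a'\Delta v_i-R'A_l-X'B_l,$$

for some constants $a,a',X'$, with $R'=2\Re\zeta'/\pi_i$. The forms $\Delta v_l,A_l,B_l$ are linearly independent on the solution space of (12). Substituting the first equation into the second therefore gives $aa'=1$ and $a'n_iR_l=R'$. Hence

$$a=\frac{n_iR_l}{R'}=\frac{D\,\bar v_i\pi_i}{E\,\bar v_l\pi_l}=\frac{n_i}{n_l},$$

which proves (9.a).

**Item 3.** Across one line, three estimates hold.

- By (14), $|E-D|\le2x|z|\tau\min\{\bar v_i,\bar v_l\}$. So $E/D$ and $D/E$ are at most $1+2\hat\kappa|z|\tau$, and $|\log(\sigma_l/\sigma_i)|\le2\hat\kappa\theta_l$.
- Every $\pi_k$ is at least $\cos\frac\pi8-\sin\frac\pi8>0.54$, and $|\pi_l-\pi_i|\le2.77\theta_l$. So $|\log(\pi_l/\pi_i)|\le6\theta_l$.
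- In each state, $v_i/v_l$ and $v_l/v_i$ are at most $(1+|z|\tau)^2$. So $|\log(\bar v_l/\bar v_i)|\le2\theta_l$.

Within a zone and its neighbours, ratios of $\sigma$, $\pi$ and $n$ are thus at most $e^{2\hat\kappa\delta_K}$, $e^{6\delta_K}$ and $e^{(2\hat\kappa+8)\delta_K}$, respectively. This gives $W_k\le\chi_KW_{k'}$. By (18) and $\Im\zeta/\Re\zeta\le\hat\kappa$,

$$W_kX_e\le2|\zeta_e|\frac{\sigma_k}{\sigma_e}\frac{n_k}{n_{up(e)}},\qquad W_kR_e\frac{X_{e'}}{R_{e'}}\le2\hat\kappa|\zeta_e|\frac{\pi_{e'}}{\pi_e}\frac{\sigma_k}{\sigma_{e'}}\frac{n_k}{n_{up(e)}} .$$

Since $|\zeta_e|\le\frac98|z_e|$, the remaining bounds follow. ∎

## VII. Appendix II: Proof of Theorem III

PARTITION asks whether positive rationals $\mu_k$ with sum 1 have a subset with sum $1/2$. It is NP-complete [15]. Fix a rational $\xi\in(0,1-\beta)$. The rational $\varepsilon>0$ below is sufficiently small, depending only on $\xi$ and $\beta$.

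**Construction.** Put $z=\varepsilon(1+j)$, $v^{max}=1$ and $v^{min}=1-3\varepsilon$. Consider two operating points of a line $z$ with sending voltage 1, indexed by superscripts $i=0,1$:

$$S^0=1-\xi,\qquad S^1=1+j\varepsilon\xi^2,\qquad f^i=|S^i|^2,$$

$$a^i+ju^i=S^i-zf^i,\qquad v^i=1-2\langle z,S^i\rangle+2\varepsilon^2f^i .$$

Both $v^i$ lie in $(v^{min},1)$. Let $u$ be the affine function with $u(v^i)=u^i$. Since

$$u^1-u^0=-2\varepsilon\xi(1-\xi)+O(\varepsilon^3),\qquad v^1-v^0=-2\varepsilon\xi+O(\varepsilon^2),$$

its slope is $b=1-\xi+O(\varepsilon)$.

The grid consists of a hub, bus 1, and one leaf for each $\mu_k$.

- The hub is fed from the slack through $z$. It has $p_1=0$, $p_1^{ava}=2-\xi/2$, $q_1(v)=v-1$ and $f_1^{max}=4$.
- Leaf $k$ is fed from the hub through $z/\mu_k$. It has $p_k=\mu_ka^1$, $p_k^{ava}=\mu_k(a^1-a^0)$, $q_k=\mu_ku$ and $f_k^{max}=4\mu_k^2$.

Finally, put

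$$Q_*=\varepsilon\xi^2/2,\qquad P_*=-1+\varepsilon(1+Q_*^2),\qquad v_0=1+2\varepsilon(P_*+Q_*)\in(v^{min},1).$$

Uniformly in the instance, $\delta_l=O(\varepsilon)$, $d_1=O(\varepsilon)$ and $d_k=\mu_k(1+O(\varepsilon))$. With $b_1=1$ and $b_k=\mu_kb$, the grid belongs to the stated class. By (2), it suffices to show that a secure state with $P_1\le P_*$ exists exactly when a partition exists.

**One leaf.** In a secure state, divide the powers of a leaf line by $\mu_k$ and its squared current by $\mu_k^2$. We claim that the scaled sending-end power satisfies

$$Q\le\varepsilon\xi(P-1+\xi),\tag{19}$$

with equality only if $v_1=1$ and $S\in\{S^0,S^1\}$.

The scaled active power received is $a=(1-t)a^0+ta^1$ for some $t\in[0,1]$. Let the superscript $t$ denote the same interpolation of the other quantities. Put $w=v-v^t$ and $e=f-f^t$. The linear equations give

$$v_1-1=(1+2\varepsilon b)w+2\varepsilon^2e,\qquad P-P^t=\varepsilon e,\qquad Q-Q^t=bw+\varepsilon e .$$

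Since $S^t$ satisfies (19) with equality,

$$Q-\varepsilon\xi(P-1+\xi)=-\frac{b(1-v_1)}{1+2\varepsilon b}+\varepsilon\Big(\frac1{1+2\varepsilon b}-\varepsilon\xi\Big)e .\tag{20}$$

We have $f=G(a,v)$, where $G(a,v)=(a^2+u(v)^2)/v$ is convex. It is strictly convex on the segment between the two operating points, because $a^0/v^0\ne a^1/v^1$. Thus $G(a,v^t)\le f^t$, with equality only for $t\in\{0,1\}$. Also, $|\partial G/\partial v|\le2$ on the secure range. Therefore

$$e\le2|w|\le2(1-v_1)+4\varepsilon^2|e| .$$

If $e>0$, then $e\le3(1-v_1)$, and (20) is negative for small $\varepsilon$. If $e\le0$, then (20) is nonpositive and vanishes only for $v_1=1$ and $e=0$. In that case $w=0$ and $G(a,v^t)=f^t$, so $t\in\{0,1\}$. This proves the claim.

**The hub.** Let $\Pi$ be the total active power entering the leaf lines. By (19), $q_1(v_1)\le0$ and $c_1\ge0$,

$$Q_1^\circ\le\varepsilon\xi(\Pi-1+\xi),\qquad P_1^\circ\ge\Pi-2+\xi/2 .$$

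Equation (1.b) reads $v_0-v_1=2\varepsilon(P_1+Q_1^\circ)$. Suppose that $P_1\le P_*$. Since $v_1\le1$, we obtain $Q_1^\circ\ge Q_*$. It follows that $\Pi\ge1-\xi/2$ and $P_1^\circ\ge-1$. The function $p+\varepsilon p^2$ is strictly increasing for $p\ge-1$, so

$$P_1=P_1^\circ+\varepsilon|S_1^\circ|^2/v_1\ge-1+\varepsilon(1+Q_*^2)=P_* .$$

All these inequalities must therefore be equalities. In particular, $\Pi=1-\xi/2$, and (19) is tight at every leaf. Each leaf operates at $S^0$ or $S^1$, and the leaves at $S^1$ have total weight $1/2$.

Conversely, given a partition, operate one part at $S^1$ and the other at $S^0$, with $v_1=1$ and $c_1=0$. This is a secure state with $P_1=P_*$.

When a partition exists, every optimum thus has a leaf at $S^1$. That leaf curtails although its voltage is below $v^{max}$, so no optimum is a local equilibrium. ∎
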